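# The Exact Worst-Case Price of Stable Weights in Long-Only Portfolio Selection

Claude

*Autonomous unpublished manuscript*

Robust estimators of risk were brought into portfolio selection to keep portfolio weights from fluctuating. We determine how much extra risk stable weights must cost, whatever estimator is used. We consider long-only portfolios of $N$ assets, computed from the empirical distribution of $T$ independent returns, in the worst case over the return distribution. The risk measure may be any functional that is uniformly continuous in the Lévy metric, hence any continuous one if returns are bounded. The least regret that a stable policy can guarantee is exactly the largest amount by which a mix of $N$ positions can be riskier than all of them. Any larger regret can be achieved with turnover $O(1/T)$ on every dataset. Any smaller regret forces worst-case expected turnover of order at least $T^{-1/2}$, and weights that do not concentrate. Such a risk measure can therefore be minimized stably if and only if it is quasi-convex. For rules that remember past decisions and must track the in-sample optimum with small trades, the same formula holds with $2$ in place of $N$. For S-estimators with breakdown point $\beta$, the corresponding thresholds on the breakdown point are $\beta/N$ and $\beta/2$.

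*Key words:* portfolio choice, turnover, robust statistics, risk measures, minimax regret.

## 1. Introduction

A portfolio that minimizes a sample estimate of risk can change sharply when the estimation window moves. DeMiguel and Nogales (2009) addressed this problem by minimizing a robust estimate of risk instead of the sample variance. Their M-portfolios use a convex loss function. Their S-portfolios use a bounded loss and can disregard a fraction $\beta$ of the returns, called the breakdown point. They assessed stability through influence functions, the spread of the weights, and turnover.

This approach presumes that a robust measure of risk has a stable minimizer. It need not, as Section 2 shows. One might hope to repair this by smoothing, by regularizing, or by some other estimator. That raises the basic question: among *all* ways of turning returns into stable weights, how close can one come to the minimum risk?

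We answer this question for long-only portfolios, in the worst case over return distributions. For a risk measure $\mathcal R$, let
$$
\delta_k=\sup\Big\{\mathcal R\Big(\sum_{j=1}^k\lambda_jX_j\Big)-\max_j\mathcal R(X_j)\Big\},
$$
where the supremum is over convex weights $\lambda$ and all joint laws of the returns $X_1,\dots,X_k$. This number measures how far $\mathcal R$ can penalize diversification. Its definition involves no data and no estimator.

The first of our three contributions is to prove that the minimax regret of stable policies is exactly $\delta_N$. This holds for every risk measure that is uniformly continuous in the Lévy metric, and a policy may be any function of the empirical distribution. Above $\delta_N$, we construct a policy that moves by $O(\sqrt N/T)$ when one return is replaced by any other. Below $\delta_N$, every policy has worst-case expected turnover of order at least $T^{-1/2}$. That exponent is sharp for bounded returns. In particular, stable estimation of a near-optimal portfolio is *equivalent* to quasi-convexity of the risk measure.

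The second contribution is to determine what memory is worth. Suppose that a trading rule may use the whole history, but must keep its in-sample regret small at every date. Trades of size $O(1/T)$ then suffice for any regret above $\delta_2$, however many assets there are. Below $\delta_2$, trades of constant size are unavoidable.

The third contribution concerns the M- and S-portfolios themselves. A stable policy whose S-risk is measured with breakdown point $\beta$ can compete with the S-portfolio of any breakdown point below $\beta/N$, and with none above. With memory the threshold is $\beta/2$. We also show that convex M-portfolios attain the limit as $N$ grows. For bounded returns and the biweight loss about a fixed center, the minimax loss is of Huber type.

The closest earlier work concerns particular risk measures or exact optimizers. Cont et al. (2010) found a conflict between coherence of a risk measure and robustness of its estimated *value*. Embrechts et al. (2022) showed, in several representative problems, that optimizers of value-at-risk are sensitive to the model while optimizers of expected shortfall generally are not. Baes and Munari (2020) showed that exact optimizers may lack a continuous selection even under convexity. Davies (1993) and Ellis (1998) studied the continuity of high-breakdown regression. Härdle et al. (2023) constructed stable minimum-variance portfolios for heavy-tailed returns, and Chakraborty et al. (2026) bounded the minimax error of stable estimators. Worst-case aggregation quantities akin to $\delta_k$ were studied by Wang et al. (2015). To our knowledge, they have not been identified with the cost of stability.

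Several of our tools have known origins. Averaging Steiner points over level sets comes from convex body chasing (Sellke 2020). Fixed-point theorems were used to limit the replicability of learning algorithms by Chase et al. (2023). Our Lemma 2 is an $L^1$ Poincaré inequality in the spirit of Talagrand (1993). Gradual trading is a familiar device (Gârleanu and Pedersen 2013), as is stability through strong convexity (Bousquet and Elisseeff 2002).

Section 2 gives an example and Section 3 sets up the problem. Section 4 states the general results, Section 5 applies them to robust portfolios, and Section 6 concludes. Proofs are in Appendix A.

## 2. On the instability of the S-portfolios

### 2.1. A simple example

Take two assets, a window of $T=120$ dates, and breakdown point $\beta=20\%$. The first asset loses half its value on 24 dates, and the second does so on 25 other dates. All remaining returns are zero.

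The S-risk of a portfolio, defined in Section 3.2, vanishes exactly when its return takes the same value on at least 96 dates. Thus the S-portfolio is $(1,0)$. Now move the window by one date, so that a crash of the second asset leaves and a crash of the first enters. The S-portfolio becomes $(0,1)$.

### 2.2. Discussion

Smoothing cannot remove this jump at no cost. Every portfolio between $(1,0)$ and $(0,1)$ is exposed to 49 crashes, which is far more than the estimator can disregard. We will show that this obstruction, in its $N$-asset form, is the only one.

The influence function does not detect the jump, because it follows a single solution of the optimality conditions. There is also a local problem. Proposition 2 in the manuscript version of DeMiguel and Nogales (2009) asserts that the influence function of the S-portfolio is bounded. Its proof overlooks a term $\rho'(\hat z)\hat r$, where $\hat r$ is the new vector of asset returns and $\hat z$ is its standardized portfolio return. This term is unbounded, since $\hat r$ can grow while $\hat z$ stays fixed. Theorem 3 provides a policy whose influence is bounded.

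## 3. Risk measures and stable policies

### 3.1. Risk measures

There are $N\ge2$ assets, with returns in a closed interval $I\subseteq\mathbb R$ that may be unbounded. The set of long-only portfolios is $\Delta=\{w\ge0:e^\top w=1\}$, where $e$ is the vector of ones. A *risk measure* is a real function of a probability law on $I$. We write $\mathcal R(X)$ for its value at the law of $X$.

We use two risk measures: $\mathcal R$ evaluates the investor and $\mathcal B$ evaluates the benchmark. The main case is $\mathcal B=\mathcal R$. Other choices let us treat approximation ratios and changes of breakdown point.

Let $d$ be the Lévy distance, which metrizes weak convergence. It is at most the largest gap between the two distribution functions. Also, $d\le\gamma$ if the two laws can be coupled to differ by at most $\gamma$ outside an event of probability $\gamma$.

**Assumption 1.** *The risk measures $\mathcal R$ and $\mathcal B$ are uniformly continuous with respect to $d$.*

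Let $\omega$ be a common nondecreasing modulus of continuity. Both measures are bounded, because any two laws are joined by a chain of mixtures with a fixed number of small steps. If $I$ is bounded, Assumption 1 is just weak continuity. It then covers the variance, conditional value-at-risk, and every M-risk with a continuous loss.

### 3.2. M-risk and S-risk

Let $\rho$ be even, Lipschitz, and nondecreasing on $[0,\infty)$, with $\rho(0)=0$ and $\rho(x)=1$ for $|x|\ge1$. The standard example is the biweight, $\rho(x)=1-(1-x^2)_+^3$. The M-risk at scale $s>0$ and the S-risk with breakdown point $\beta$ are
$$
L_s(X)=\inf_m E\rho\Big(\frac{X-m}{s}\Big),\qquad S_\beta(X)=\inf\{s>0:L_s(X)\le\beta\}.
$$
Since $\rho$ is Lipschitz and of bounded variation, $L_s$ satisfies Assumption 1 with $I=\mathbb R$. It is continuous and nonincreasing in $s$, so $S_\beta\le s$ if and only if $L_s\le\beta$. From $|\sum_j\lambda_jx_j|\le\max_j|x_j|$ we obtain
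$$
L_s\Big(\sum_{j=1}^k\lambda_jX_j\Big)\le\sum_{j=1}^kL_s(X_j),\qquad
S_{k\beta}\Big(\sum_{j=1}^k\lambda_jX_j\Big)\le\max_jS_\beta(X_j).\tag{1}
$$

The following *crash example* shows that the first bound is sharp. Take $k$ disjoint events, each of probability $x\le1/k$. Let $X_j$ be uniform on $\{-M,-2M,\dots,-M^2\}$ on the $j$th event, and zero elsewhere. If $M>2ks$, the atoms of the average $\bar X$ are more than $2s$ apart. Hence
$$
L_{s'}(X_j)\le x\ \text{ for all }s'>0,\qquad L_s(\bar X)\ge\min\{kx,\,1-1/M\}.\tag{2}
$$

### 3.3. Policies

A *window* is a list $\mathbf r=(r_1,\dots,r_T)$ of vectors in $I^N$. A *policy* is a measurable map $W$ from windows to $\Delta$ that ignores the order of the dates. Two windows are *neighbors* if, up to order, they differ in one return.

The regret of a portfolio $w$ when $r$ has distribution $F$ is
$$
\operatorname{reg}(w,F)=\mathcal R(w^\top r)-\min_{v\in\Delta}\mathcal B(v^\top r).
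$$
Its *in-sample regret* is obtained by taking $F$ to be the empirical distribution of the window. For independent draws $r_1,r_2,\dots$ from $F$, we define the worst-case out-of-sample regret, dispersion, and turnover:
$$
\begin{aligned}
\operatorname{Reg}_T&=\sup_FE\operatorname{reg}(W(\mathbf r),F),\\
\operatorname{Dis}_T&=\sup_FE\|W(\mathbf r)-EW(\mathbf r)\|_1,\\
\operatorname{Tur}_T&=\sup_FE\|W(r_2,\dots,r_{T+1})-W(r_1,\dots,r_T)\|_1 .
\end{aligned}
$$
Turnover here counts changes in the target weights and excludes price drift. The *largest turnover* of $W$ is the supremum of $\|W(\mathbf r)-W(\mathbf r')\|_1$ over all neighbors.

Half-spaces form a Vapnik–Chervonenkis class. Thus the empirical distribution functions of all portfolio returns converge in probability, uniformly in $w$ and $F$. By Assumption 1, policies with in-sample regret at most $\varepsilon$ on every window satisfy
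$$
\operatorname{Reg}_T\le\varepsilon+o(1),\tag{3}
$$
where the error term does not depend on the policy.

### 3.4. The diversification defect

For general $\mathcal B$, define
$$
\delta_k=\sup\Big\{\mathcal R\Big(\sum_{j=1}^k\lambda_jX_j\Big)-\max_j\mathcal B(X_j)\Big\},\tag{4}
$$
over all convex weights and all jointly distributed $I$-valued $X_1,\dots,X_k$. Clearly $\delta_1\le\delta_2\le\cdots$.

If $\mathcal B=\mathcal R$, then $\delta_1=0$. In that case $\delta_N=0$ if and only if $\mathcal R$ is *quasi-convex*, meaning that a mix of two positions is never riskier than both.

For $I=\mathbb R$, $\mathcal R=L_s$ and $\mathcal B=CL_s$ with $C\ge1$, relations (1) and (2) give
$$
\delta_k=(1-C/k)_+.\tag{5}
$$

## 4. Analysis of portfolio weight stability

### 4.1. The price of stability

The next theorem is our main result.

**Theorem 1.** *Let Assumption 1 hold.*

*(i) If $\varepsilon>\delta_N$, then for every $T$ there is a policy with in-sample regret at most $\varepsilon$ on every window, largest turnover at most $C\sqrt N/T$, and $\operatorname{Dis}_T\le CN/\sqrt T$. The constant $C$ depends only on $\mathcal B$ and $\varepsilon-\delta_N$.*

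*(ii) If $\varepsilon<\delta_N$, then there is $c>0$ such that, for every $T$, every policy with $\operatorname{Reg}_T\le\varepsilon$ satisfies*
$$
\operatorname{Dis}_T\ge c\qquad\text{and}\qquad\operatorname{Tur}_T\ge c/\sqrt T.
$$

*(iii) If $I$ is bounded and $\varepsilon>\delta_1$, then there are policies with in-sample regret at most $\varepsilon$ on every window and $\operatorname{Tur}_T=O(T^{-1/2})$.*

Call a sequence of policies, one for each $T$, *stable* if $\operatorname{Dis}_T\to0$ or $\sqrt T\operatorname{Tur}_T\to0$. Parts (i) and (ii), together with (3), give the following formula.

**Corollary 1.** *Under Assumption 1,*
$$
\inf_{\text{stable policies}}\ \limsup_{T\to\infty}\operatorname{Reg}_T=\delta_N.
$$
*If $\mathcal B=\mathcal R$, this value is zero if and only if $\mathcal R$ is quasi-convex.*

**Remark 1.** The theorem leaves no intermediate degree of stability. A regret that can be achieved with turnover $o(T^{-1/2})$ on average can be achieved, up to an arbitrarily small increase, with turnover $O(1/T)$ on every dataset.

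**Remark 2.** By (5), the minimax regret of stable policies for a bounded loss is $1-1/N$, on a risk scale that runs from $0$ to $1$. Their best approximation ratio, up to an arbitrarily small additive error, is exactly $N$.

**Remark 3.** The distribution that witnesses (ii) has finite support, and it may depend on $T$ and on the policy. The proof of the dispersion bound also applies to randomized rules and to rules that use the order of the dates.

One may ask whether the obstruction is caused by the shortselling constraint, or by distributions far from normal. For bounded losses, neither is the cause.

**Proposition 1.** *Let $I=\mathbb R$ and $\mathcal R=L_s$.*

*(i) Theorem 1(ii) remains true for policies that may sell short.*

*(ii) Let also $\mathcal B=L_s$ and $0<h<1$. Restrict the suprema in Section 3.3 to distributions $(1-h)G+hD$, where $G$ is a nondegenerate normal distribution and $D$ is arbitrary. If $\varepsilon<h(1-1/N)$, there is $c>0$ such that, for every $T$, every long-only policy with $\operatorname{Reg}_T\le\varepsilon$ has $\operatorname{Dis}_T\ge c$.*

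Part (ii) concerns the deviation model used by DeMiguel and Nogales (2009).

### 4.2. Trading rules with memory

A *trading rule* chooses $w_t\in\Delta$ at each date $t\ge T$ as an arbitrary function of $t$ and $r_1,\dots,r_t$. It is *$\varepsilon$-tracking* if, for every return sequence and every date, its in-sample regret on the last $T$ returns is at most $\varepsilon$. Such a rule can lower its average turnover by trading rarely, so we measure the size of individual trades.

**Theorem 2.** *Let Assumption 1 hold.*

*(i) If $\varepsilon>\delta_2$, there is an $\varepsilon$-tracking rule with $\|w_{t+1}-w_t\|_1\le C/T$ at all dates. The constant $C$ does not depend on $N$ or $T$.*

*(ii) If $\varepsilon<\delta_2$, there is $c>0$ such that, for all large $T$, every $\varepsilon$-tracking rule makes a trade of size $\|w_{t+1}-w_t\|_1\ge c$ on some return sequence.*

**Remark 4.** The rule in (i) reoptimizes at regular intervals and moves linearly from the previous optimum to the latest one. It never mixes more than two optima. A policy, by contrast, must assign weights consistently to all windows at once, and this can force it to mix $N$ optima.

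## 5. Consequences for robust portfolios

### 5.1. S-portfolios

The S-risk does not satisfy Assumption 1, and it calls for a scale-free guarantee. Let $I=\mathbb R$, $0<\alpha\le\beta\le1/2$, and $C\ge1$. We require that the chosen portfolio $w$ satisfy, in-sample on every window,
$$
S_\beta(w^\top r)\le C\min_{v\in\Delta}S_\alpha(v^\top r).\tag{6}
$$
The S-portfolio satisfies (6) with $\alpha=\beta$ and $C=1$.

**Theorem 3.**

*(i) If $\alpha<\beta/N$, there is a policy that satisfies (6) with $C=1$ and has largest turnover at most*
$$
\frac{4\pi\sqrt N}{(\beta/N-\alpha)\,T}.
$$

*(ii) If $\alpha>\beta/N$, then for every $C$ there is $c>0$ such that, for all large $T$, every policy satisfying (6) has $\operatorname{Dis}_T\ge c$ and $\operatorname{Tur}_T\ge c/\sqrt T$. This holds even if the policy may sell short.*

*(iii) If $\alpha<\beta/2$, some trading rule satisfies (6) with $C=1$ and has all trades at most $16/((\beta/2-\alpha)T)$. If $\alpha>\beta/2$, then for every $C$ there is $c>0$ such that, for all large $T$, every trading rule satisfying (6) makes a trade of size at least $c$ on some return sequence.*

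**Remark 5.** The bound in (i) needs no moment, density, or invertibility condition, and it does not depend on the size of the new return. In the empirical study of DeMiguel and Nogales (2009), $N=11$ and $\beta=20\%$. The thresholds are then about $1.8\%$ for policies and $10\%$ for trading rules.

### 5.2. M-portfolios

We now let the number of assets grow and write $\delta_\infty=\lim_N\delta_N$. Write $\nu\le_{\rm cx}\mu$ if $E_\nu\phi\le E_\mu\phi$ for all convex $\phi$. For a law $\mu$ on $I$ with finite mean, set
$$
\bar{\mathcal R}(\mu)=\sup\{\mathcal R(\nu):\nu\le_{\rm cx}\mu\}.
$$

**Theorem 4.** *Let Assumption 1 hold.*

*(i) If $I=\mathbb R$, then $\delta_N\ge\sup\mathcal R-\inf\mathcal B-\omega(1/N)$.*

*(ii) For every $\mu$ with finite mean, $\mathcal B(\mu)+\delta_\infty\ge\bar{\mathcal R}(\mu)$. Suppose in addition that $\mathcal R$ is concave in the law, as every M-risk is. Then $\bar{\mathcal R}(\mu)=\inf_\phi E_\mu\phi$, where $\phi$ ranges over the convex Lipschitz functions with $E_\nu\phi\ge\mathcal R(\nu)$ for all laws $\nu$ on $I$ with finite mean.*

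*(iii) Let $I=[-B,B]$ and $\mathcal R(X)=\mathcal B(X)=E\ell(X)$, where $\ell$ is $\Lambda$-Lipschitz. Let $\phi$ be the convex envelope of $\ell$ on $I$. Then $\delta_\infty=\max_I(\ell-\phi)$. For every $N$ and $\eta>0$, the policy*
$$
\operatorname*{arg\,min}_{w\in\Delta}\ \frac1T\sum_{t=1}^T\phi(w^\top r_t)+\frac{\eta}{\log N}\sum_{j=1}^Nw_j\log(Nw_j)\tag{7}
$$
*has in-sample regret at most $\delta_\infty+\eta$ and largest turnover at most $2\Lambda B\log N/(\eta T)$.*

**Remark 6.** A portfolio that ignores the data has regret at most $\sup\mathcal R-\inf\mathcal B$. By (i), when returns are unrestricted and $N\to\infty$, stable policies have no better worst-case regret. This holds for every risk measure that is robust in the sense of Assumption 1.

**Remark 7.** Let $\mathcal R$ be concave in the law, and suppose that stable policies attain arbitrarily small regret against $\mathcal B$ for every $N$. Then $\delta_\infty\le0$. By (ii), for each $\mu$ and $\eta>0$ there is a convex loss whose minimizer has risk at most $\mathcal B(\mu)+\eta$ whenever some long-only portfolio has return law $\mu$. Thus an M-portfolio matches the guarantee. Its loss depends on $\mu$ and need not be symmetric.

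**Remark 8.** The biweight is convex on $[-1/\sqrt5,1/\sqrt5]$ and concave on either side. For $B\ge1$, its convex envelope on $[-B,B]$ equals the biweight on an interval around zero and is linear outside that interval. This is a loss of Huber type. By (iii), the resulting policy (7) is minimax among all stable policies as $N\to\infty$ and $\eta\to0$. The convex envelope is the classical device for bounding duality gaps (Aubin and Ekeland 1976), and here it cannot be improved.

## 6. Conclusion

The worst-case cost of stable long-only weights is governed by one property of the risk measure, its failure to reward diversification. The table summarizes the thresholds.

| | No stability required | Small trades, with memory | Stable policy |
|---|---|---|---|
| Regret under Assumption 1 | $\delta_1$ | $\delta_2$ | $\delta_N$ |
| Regret for a bounded loss | $0$ | $1/2$ | $1-1/N$ |
| Breakdown point in (6) | $\beta$ | $\beta/2$ | $\beta/N$ |

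These are worst-case results, and they do not contradict the good behavior of S-portfolios on particular datasets. We do not claim that the general policy of Theorem 1(i) can be computed efficiently, or that its factor $\sqrt N$ is optimal. Policy (7) needs only a convex program.

## Appendix A: Proofs

### A.1. Three lemmas

**Lemma 1.** *Let $\tau>0$. Suppose that each window $\mathbf r$ is assigned nonempty compact sets $A_t(\mathbf r)\subseteq\Delta$, $0\le t\le\tau$, which increase with $t$ and ignore the order of the dates. Suppose that $A_t(\mathbf r)\subseteq A_{t+1/T}(\mathbf r')$ for all neighbors whenever $t+1/T\le\tau$. Then there is a policy with $W(\mathbf r)\in\operatorname{conv}A_\tau(\mathbf r)$ and largest turnover at most $2\pi\sqrt N/(\tau T)$.*

In both applications the sets have a Borel graph, so the policy is measurable.

*Proof.* For $g\in[-1,1]^N$, put
$$
H_t(g)=\max_{w\in A_t}g^\top w\in[-1,1],\qquad H=\frac1\tau\int_0^\tau H_t\,dt.
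$$
Let $g$ have density $\prod_j\cos^2(\pi g_j/2)$ and set $W=E\nabla H(g)$. Since $\nabla H_t(g)\in A_t$ almost everywhere, $W\in\operatorname{conv}A_\tau$.

Use primes for a neighboring window. We have $H_t\le H'_{t+1/T}$ and $H'_t\le H_{t+1/T}$. Integrating in $t$ gives $|H-H'|\le2/(\tau T)$. This bound is trivial if $\tau<1/T$.

Integration by parts gives $W=E[H(g)\sigma(g)]$, where $\sigma_j=\pi\tan(\pi g_j/2)$. The $\sigma_j$ are independent, with mean zero and variance $\pi^2$. For any sign vector $u$,
$$
u^\top(W-W')\le\frac2{\tau T}E|u^\top\sigma|\le\frac{2\pi\sqrt N}{\tau T}.\qquad\square
$$

**Lemma 2.** *Let $F$ have finite support, with every atom of probability at least $p_0$. If $W$ ignores the order of the dates, then*
$$
E\|W-EW\|_1\le2\sqrt{T/p_0}\;E\|W(r_2,\dots,r_{T+1})-W(r_1,\dots,r_T)\|_1 .
$$

*Proof.* It suffices to treat one coordinate $f$. Let $\theta$ be its expected absolute change when the window moves. By symmetry, $\theta$ is also its expected absolute change when any one return is resampled.

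Put $\chi=\operatorname{sign}(f-Ef)$ and $D_t=E[\,\cdot\mid r_1,\dots,r_t]-E[\,\cdot\mid r_1,\dots,r_{t-1}]$. Orthogonality of martingale differences and Jensen's inequality give
$$
E|f-Ef|=\sum_{t=1}^TE[(D_tf)(D_t\chi)],\qquad E|D_tf|\le\theta.
$$
Fix $r_1,\dots,r_{t-1}$ and let $n=T-t+1$. Then $\chi$ depends only on the counts $n_a$ of the atoms among the last $n$ dates. Conditioning on $r_t=a$ multiplies the law of these counts by $n_a/(np_a)$, where $p_a=F(\{a\})$. Therefore
$$
|D_t\chi|\le\max_aE\Big|\frac{n_a}{np_a}-1\Big|\le\frac1{\sqrt{np_0}}.
$$
Summing over $n$ proves the claim. $\square$

The lower bounds share a setup. Let $\varepsilon'<\delta_k$. By (4) and continuity, we can choose $X_1,\dots,X_k$ on a finite set of equally likely states, positive convex weights $\lambda$, and $\gamma\in(0,1)$ such that $Z=\sum_j\lambda_jX_j$ satisfies
$$
\mathcal R(Z)-\max_j\mathcal B(X_j)>\varepsilon'+2\omega(\gamma)+\gamma.\tag{8}
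$$
Let $D\ge1$ bound all $|X_j-Z|$. For $y\in[0,1]^k$, define the asset returns
$$
r_j(y)=Z+y_j(X_j-Z)\in I.\tag{9}
$$

We also use a consequence of Brouwer's theorem. For every continuous $u:\Delta\to\mathbb R^N$, there is $z\in\Delta$ such that
$$
z_j>0\ \Longrightarrow\ u_j(z)=\min_iu_i(z).\tag{10}
$$
Indeed, take a fixed point of $z\mapsto\operatorname{proj}_\Delta(z-u(z))$.

**Lemma 3.** *Let $\varepsilon'<\delta_N$. There are $c_0,p_0>0$ and distributions $F_z$, $z\in\Delta$, with the following properties. They have a common finite support, depend continuously on $z$, and give each atom probability at least $p_0$. For every continuous $g:\Delta\to\Delta$, there is $z$ such that*
$$
w\in\Delta,\quad\|w-g(z)\|_1\le c_0\quad\Longrightarrow\quad\operatorname{reg}(w,F_z)>\varepsilon'.
$$

*Proof.* Use (8) and (9) with $k=N$, and put $y=z/\max_iz_i$. Fix an integer $K\ge2D/\gamma$. Round each $y_j$ at random, without bias and independently of the state, to an adjacent multiple $\tilde y_j$ of $1/K$.

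Let $\Omega$ be the finite set of values of (9) over all states and grid points. Let $F_z$ be the law of $r(\tilde y)$ with probability $1-1/K$, and the uniform law on $\Omega$ with probability $1/K$. This family is continuous in $z$, and we may take $p_0=1/(K|\Omega|)$.

Given $g$, apply (10) to $u_j(z)=y_jg_j(z)/\lambda_j\ge0$. At the resulting point, all the $u_j$ are equal. This is immediate if $z$ has full support. Otherwise their minimum is zero, and (10) makes them all zero. Hence $y_jg_j(z)=\theta\lambda_j$ for some $\theta$, and
$$
g(z)^\top r(y)=Z+\theta\sum_j\lambda_j(X_j-Z)=Z.
$$

Let $c_0=1/K$. If $\|w-g(z)\|_1\le c_0$, then $|w^\top r(\tilde y)-Z|\le2D/K$. Under $F_z$, the return of $w$ is thus within Lévy distance $\gamma$ of $Z$. Some coordinate has $y_j=1$, and the return of that asset is within distance $\gamma$ of $X_j$. Now apply (8). $\square$

### A.2. Proof of Theorem 1

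**Part (i).** Let $\gamma=(\varepsilon-\delta_N)/2$ and
$$
\tilde{\mathcal B}(\nu)=\inf_{\nu'}\{\mathcal B(\nu')+Kd(\nu,\nu')\}.
$$
This functional is $K$-Lipschitz. Because $\mathcal B$ is bounded and uniformly continuous, $\mathcal B-\gamma\le\tilde{\mathcal B}\le\mathcal B$ for large $K$. Using in-sample laws, define
$$
A_t=\Big\{w\in\Delta:\tilde{\mathcal B}(w^\top r)\le\min_{v\in\Delta}\tilde{\mathcal B}(v^\top r)+2Kt\Big\},\qquad0\le t\le\tau=\frac{\gamma}{2K}.
$$
Passing to a neighbor moves the law of each portfolio return by at most $1/T$. So Lemma 1 applies and gives the turnover bound.

By Carathéodory's theorem in dimension $N-1$, $W$ is a convex combination of $N$ points of $A_\tau$. Each has $\mathcal B$-risk at most $\min_v\mathcal B(v^\top r)+2\gamma$. Definition (4) bounds the in-sample regret by $\delta_N+2\gamma=\varepsilon$.

Finally, the Efron–Stein inequality gives $E\|W-EW\|_2^2\le(T/2)(C\sqrt N/T)^2$. The dispersion bound follows from $\|\cdot\|_1\le\sqrt N\|\cdot\|_2$.

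**Part (ii).** Fix $\varepsilon'\in(\varepsilon,\delta_N)$ and take the family of Lemma 3. The map $g(z)=E_{F_z}W(\mathbf r)$ is continuous. Let $z$ be the point that the lemma provides.

Choose $M_0>|\varepsilon'|$ that bounds the absolute value of every regret. Since the expected regret under $F_z$ is at most $\varepsilon$,
$$
P\{\operatorname{reg}(W,F_z)\le\varepsilon'\}\ge\frac{\varepsilon'-\varepsilon}{2M_0}.
$$
On this event $\|W-EW\|_1>c_0$. Thus
$$
E\|W-EW\|_1\ge\frac{c_0(\varepsilon'-\varepsilon)}{2M_0}.
$$
Lemma 2 gives the turnover bound. None of the constants depends on $T$ or $W$.

**Part (iii).** Partition $I^N$ into $J$ cells of diameter at most $\gamma$ in the maximum norm, and fix an integer $K\ge J/\gamma$. Let $n_a$ be the number of returns in cell $a$. Call the vector $(\lfloor Kn_a/T\rfloor)_a$ the *type* of the window. For each type, fix one window of that type, and let $W$ return a minimizer of its in-sample $\mathcal B$-risk.

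In two windows of the same type, the laws of any portfolio return are within distance $\gamma$. The regret is therefore at most $\delta_1+2\omega(\gamma)$, which is at most $\varepsilon$ for small $\gamma$.

Consider a cell of probability $p\in(0,1)$. Its coordinate of the type changes only if two independent events occur. First, exactly one of the entering and leaving returns lies in the cell. Second, the number of the other $T-1$ returns in the cell is one of at most $K$ fixed integers.

Binomial point probabilities are $O((Tp(1-p))^{-1/2})$ for $T\ge2$. The coordinate thus changes with probability $O(K\sqrt{p(1-p)/T})$. Summing over cells gives $\operatorname{Tur}_T=O(JK/\sqrt T)$. $\square$

### A.3. Proof of Proposition 1

**Part (i).** Take (8) with $k=N$ and put $y=z/\max_iz_i$. Let $\lambda_*=\min_j\lambda_j$, fix an integer $K\ge2/\gamma$, and fix $M>4s/\lambda_*$. Let $F_z$ be the law of
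$$
r_j=X_j+M\xi_j .
$$
The $\xi_j$ are independent of each other and of $X$. Each $\xi_j$ is zero with probability $1/K+(1-2/K)y_j$ and is otherwise uniform on $\{1,\dots,K\}$. This family is continuous, has a common finite support, and has probabilities bounded below. An asset with $y_j=1$ has return within distance $\gamma$ of $X_j$.

For $e^\top w=1$, put $f(w)=w^+/\|w^+\|_1\in\Delta$. Since $\|w^+\|_1\ge1$, this map is 2-Lipschitz in $\ell_1$. Let $g(z)=E_{F_z}f(W)$, and apply (10) to $u=g-\lambda$. Set $c_0=\min\{\lambda_*/2,\gamma/D\}$ and suppose that $\|f(w)-g(z)\|_1\le c_0$. There are two cases.

If $g(z)=\lambda$, then $f(w)>0$, so $w=f(w)$. Adding independent noise cannot lower $L_s$. Hence
$$
L_s(w^\top r)\ge L_s(w^\top X)\ge L_s(Z)-\omega(\gamma).
$$

Otherwise $g_j(z)>\lambda_j$ for some $j$, while $\min_iu_i<0$. By (10), $z_j=0$, so every value of $\xi_j$ has probability at most $1/K$. Also $w_j\ge f_j(w)>\lambda_*/2$, so the values of $w_jM\xi_j$ are more than $2s$ apart. Conditioning on all the other variables gives
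$$
L_s(w^\top r)\ge1-1/K\ge L_s(Z)-\gamma.
$$

In both cases (8) gives $\operatorname{reg}(w,F_z)>\varepsilon'$. The proof of Theorem 1(ii) now bounds $E\|f(W)-Ef(W)\|_1$ from below. Comparison with an independent copy shows that this quantity is at most $4E\|W-EW\|_1$. Lemma 2 completes the proof.

**Part (ii).** Let $\nu_0$ be the standard normal law and put $\mathcal R_h(\nu)=L_s((1-h)\nu_0+h\nu)$. This risk measure satisfies Assumption 1.

Use the crash example with $k=N$ and $x=1/N$. Taking the center $m=0$, which is optimal for $\nu_0$, gives
$$
\mathcal R_h(X_j)\le(1-h)L_s(\nu_0)+h/N.
$$
Concavity in the law and (2) give
$$
\mathcal R_h(\bar X)\ge(1-h)L_s(\nu_0)+h(1-1/M).
$$
Letting $M\to\infty$ shows that the defect $\delta_N$ of $\mathcal R_h$ is at least $h(1-1/N)$.

Apply Lemma 3 to $\mathcal R_h$ with $\varepsilon<\varepsilon'<h(1-1/N)$. Replace $F_z$ by $(1-h)G_\eta+hF_z$, where $G_\eta$ is centered normal with covariance $ee^\top+\eta\,\mathrm{Id}$. As $\eta\downarrow0$, the $L_s$-risk of a long-only portfolio under this mixture tends to its $\mathcal R_h$-risk under $F_z$, uniformly in the portfolio and in $z$. For a small fixed $\eta$, the dispersion argument of Theorem 1(ii) applies, since it needs only the continuity of $z\mapsto EW$. $\square$

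### A.4. Proof of Theorem 2

**Part (i).** Choose $\tau>0$ with $\delta_2+2\omega(\tau)\le\varepsilon$, and let $n=\lfloor\tau T/2\rfloor$. If $n=0$, hold a current minimizer of $\mathcal B$. Otherwise, let $v_k$ minimize the in-sample $\mathcal B$-risk at date $T+kn$, put $v_{-1}=v_0$, and set
$$
w_{T+kn+i}=(1-i/n)v_{k-1}+(i/n)v_k,\qquad0\le i<n.\tag{11}
$$
In either case all trades are at most $8/(\tau T)$.

Both portfolios in (11) were computed at most $\tau T$ dates earlier. Their current $\mathcal B$-risks therefore exceed the current minimum by at most $2\omega(\tau)$. Definition (4) bounds the regret by $\delta_2+2\omega(\tau)$.

**Part (ii).** Take (8) with $k=2$ and $\varepsilon'=\varepsilon$, on $q$ equally likely states. The first two assets follow (9), and all others pay $Z$. Since $\lambda_2(X_2-Z)=-\lambda_1(X_1-Z)$, a portfolio $w$ pays
$$
Z+\eta(w,y)\lambda_1(X_1-Z),\qquad\eta(w,y)=\frac{w_1y_1}{\lambda_1}-\frac{w_2y_2}{\lambda_2}.
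$$

Let $\lambda_*=\min_j\lambda_j$ and fix an integer $K\ge2D/(\gamma\lambda_*)$. Move $y$ from $(1,0)$ to $(1,1)$ and then to $(0,1)$, in steps of $1/K$, keeping each value for $T$ dates. Meanwhile, cycle through the $q$ states.

Suppose that $T\ge q/\gamma$. Each window involves at most two consecutive values of $y$, and its state frequencies are within total variation distance $\gamma$ of uniform. So for $j=1$ or $j=2$, the in-sample law of asset $j$ is within distance $\gamma$ of $X_j$.

Let $\eta_t$ be the value of $\eta$ at $w_t$ and the current $y$. If $|\eta_t|\le\gamma/(2D)$, the in-sample law of the portfolio is within distance $\gamma$ of $Z$. By (8), this contradicts $\varepsilon$-tracking. Hence $|\eta_t|>\gamma/(2D)$ at every date.

Initially $\eta_t\ge0$, and at the end $\eta_t\le0$. At a change of sign,
$$
\frac\gamma D<|\eta_{t+1}-\eta_t|\le\frac{\|w_{t+1}-w_t\|_1+1/K}{\lambda_*}.
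$$
This trade has size at least $\gamma\lambda_*/(2D)$. $\square$

### A.5. Proof of Theorem 3

Write $S_b(w)$ for the in-sample S-risk of $w$. It is nonincreasing in $b$. It is lower semicontinuous in $w$, because $\{S_b\le s\}=\{L_s\le b\}$ for $s>0$. If two windows differ in at most $tT$ returns, their values of $L_s$ differ by at most $t$. Therefore
$$
S'_{b+t}(w)\le S_b(w).\tag{12}
$$

**Upper bounds.** For (i), put $\tau=(\beta/N-\alpha)/2$ and $b=\alpha+\tau$. Define
$$
A_t=\Big\{w\in\Delta:S_{b+t}(w)\le\min_{v\in\Delta}S_{b-t}(v)\Big\},\qquad0\le t\le\tau.
$$
These sets are nonempty, compact, and increasing. Applying (12) to both sides of the defining inequality verifies the hypothesis of Lemma 1, which gives the stated turnover.

The policy is a convex combination of $N$ portfolios $w$ with $S_{\beta/N}(w)\le\min_vS_\alpha(v)$. By (1), it satisfies (6) with $C=1$.

For the first claim of (iii), put $\tau=(\beta/2-\alpha)/2$. Use the rule of Appendix A.4 with minimizers of $S_{\alpha+\tau}$. Two applications of (12) show that each portfolio $w$ being mixed satisfies $S_{\beta/2}(w)\le\min_vS_\alpha(v)$ on the current window. Now apply (1). The trades are at most $8/(\tau T)$, as claimed.

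**Lower bounds.** Let $k=N$ for (ii) and $k=2$ for (iii). Choose $x$ with $\beta/k<x<\min\{\alpha,1/k\}$, and set
$$
\mathcal R=L_C,\qquad\mathcal B=\beta+\frac{(L_1-x)_+}{\alpha-x}.
$$
Both satisfy Assumption 1, and (2) gives $\delta_k\ge kx-\beta>0$.

Guarantee (6) implies that the in-sample regret is at most zero. To see this, suppose first that $\min_vL_1(v^\top r)\le\alpha$. Then $\min_vS_\alpha(v)\le1$, so $S_\beta(w)\le C$ and $\mathcal R(w^\top r)\le\beta\le\min_v\mathcal B(v^\top r)$. In the opposite case, $\min_v\mathcal B(v^\top r)>1\ge\mathcal R(w^\top r)$.

Part (ii) follows from Proposition 1(i) and from (3), whose proof also covers portfolios with short sales. The second claim of (iii) follows from Theorem 2(ii). $\square$

### A.6. Proof of Theorem 4

**Part (i).** Let $X$ and $Y$ have arbitrary laws, and let $J$ be independent and uniform on $\{1,\dots,N\}$. Put
$$
X_j=X+N(Y-X)\mathbf 1\{J=j\}.
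$$
The average of the $X_j$ is $Y$, and each $X_j$ is within distance $1/N$ of $X$. Hence $\delta_N\ge\mathcal R(Y)-\mathcal B(X)-\omega(1/N)$.

**Part (ii).** If $\nu\le_{\rm cx}\mu$, Strassen's (1965) theorem gives $Y\sim\nu$ and $X\sim\mu$ with $E[X\mid Y]=Y$. Take copies $X_1,X_2,\dots$ that are conditionally independent given $Y$. Their averages converge to $Y$ almost surely, so $\mathcal R(\nu)\le\mathcal B(\mu)+\delta_\infty$.

We turn to the dual formula. Every admissible $\phi$ satisfies $E_\mu\phi\ge E_\nu\phi\ge\mathcal R(\nu)$ for $\nu\le_{\rm cx}\mu$. This proves one inequality.

For the other, let $\Phi_n$ be the set of convex $n$-Lipschitz functions on $\mathbb R$ that vanish at zero. It is convex, and compact under locally uniform convergence. For laws $\nu$ on $I$ with finite mean, the function $\mathcal R(\nu)-E_\nu\phi+E_\mu\phi$ is continuous and affine in $\phi$, and concave in $\nu$. Fan's (1953) minimax theorem, which requires compactness only in the minimizing variable, gives
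$$
v_n:=\min_{\phi\in\Phi_n}\sup_\nu\{\mathcal R(\nu)-E_\nu\phi+E_\mu\phi\}
=\sup_\nu\{\mathcal R(\nu)-n\,a(\nu)\},
$$
where $a(\nu)=\max_{\phi\in\Phi_1}(E_\nu\phi-E_\mu\phi)\ge0$. Adding the constant $v_n-E_\mu\phi$ to a minimizer produces an admissible loss with expectation $v_n$ under $\mu$.

Choose $\nu_n$ within $1/n$ of the last supremum. Since $\mathcal R$ is bounded and $v_n\ge\mathcal R(\mu)$, we have $a(\nu_n)\to0$. Testing with $(|x|-t)_+$ shows that the $\nu_n$ are uniformly integrable. A subsequence therefore converges, weakly and in first moment, to some $\nu\le_{\rm cx}\mu$. It follows that $\lim_nv_n\le\mathcal R(\nu)\le\bar{\mathcal R}(\mu)$.

**Part (iii).** Let $\kappa=\max_I(\ell-\phi)$, so that $\phi\le\ell\le\phi+\kappa$. Convexity of $\phi$ gives $\delta_N\le\kappa$.

Conversely, for each $x\in I$ there is a law $\mu$ on at most two points with mean $x$ and $E_\mu\ell=\phi(x)$. The point mass at $x$ is below $\mu$ in the convex order, so (ii) gives $\delta_\infty\ge\ell(x)-\phi(x)$. Hence $\delta_\infty=\kappa$.

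The penalty in (7) lies in $[0,\eta]$. Together with $\phi\le\ell\le\phi+\kappa$, this bounds the in-sample regret by $\kappa+\eta$.

The envelope $\phi$ is $\Lambda$-Lipschitz. So the objectives for two neighboring windows differ by a function that is $2\Lambda B/T$-Lipschitz in $\ell_1$. By Pinsker's inequality, each objective is strongly convex in $\ell_1$ with modulus $\eta/\log N$. Their minimizers thus satisfy
$$
\frac\eta{\log N}\|w-w'\|_1^2\le\frac{2\Lambda B}T\|w-w'\|_1,
$$
which is the turnover bound. $\square$
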